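# A polynomial bound for the relaxation method with surrogate constraints

Claude

*Autonomous unpublished manuscript*

The relaxation method of Agmon, Motzkin and Schoenberg looks for a solution of $m$ linear inequalities in $n$ variables by moving repeatedly towards the half-space of a violated constraint. Telgen proved that, for integer data of encoding length $L$ and relaxation parameter $0<\lambda<2$, it decides feasibility within $\lceil 2^{4L}/(n\lambda(2-\lambda))\rceil$ iterations. Exponentially many iterations can be needed, and the published polynomial variants known to us all rescale the space.

We show that rescaling is unnecessary if the violated constraint may be a nonnegative combination of the given ones and $\lambda$ may vary in $(0,2)$. An explicit deterministic rule then decides feasibility within $1400\,mnL$ iterations. Each iteration is a Euclidean relaxation step that takes two matrix-vector products, and only $O(m+n)$ numbers are stored besides the data. The count refers to exact arithmetic; a rational version runs in polynomial time. If every combination has to omit a row, no rule with $\lambda\le2$ is polynomial.

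## 1. Introduction

The relaxation method for linear inequalities goes back to Agmon [1] and to Motzkin and Schoenberg [22]. Its iterations are cheap, leave the data unchanged, and never increase the Euclidean distance to any solution. Telgen [23] combined the last property with the number theoretic estimates of Khachiyan [18] and obtained a decision procedure with at most $\lceil 2^{4L}/(n\lambda(2-\lambda))\rceil$ iterations.

Agmon's linear convergence rate, together with a bound on Hoffman's constant [15], lowers this to $O(L4^L)$ for fixed $\lambda$; see De Loera, Haddock and Needell [11] for estimates of this kind. Polynomial bounds hold for special matrices [20], but the examples of Telgen [23] and Goffin [13] exclude them in general.

Polynomial methods of relaxation type have been obtained by changing the geometry. The ellipsoid method does so in every iteration. The methods of Betke [3], Dunagan and Vempala [12], Chubanov [7], Hoberg and Rothvoss [14], and Dadush, Végh and Zambelli [10] alternate simple steps with rescalings. These methods maintain a matrix that is in general dense, and they give up monotonicity in the original metric.

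Here we keep the metric and allow *surrogate constraints*, that is, nonnegative combinations of the given inequalities. A perfect surrogate constraint always exists, but finding it amounts to projecting on the solution set. We show that sufficiently good ones can be generated at the price of an ordinary iteration. For integer data, with a variable parameter $0<\lambda<2$, feasibility is decided in at most $1400\,mnL$ iterations (Theorem 3.5). For feasible real data the convergence is linear, at a rate that depends on $m$ and $n$ only (Theorem 3.3).

If the matrix has $N$ nonzero entries, the total is $O(mnNL)$ arithmetic operations. For $m$ and $N$ of order $n$ this is $O(n^3L)$ with $O(n)$ stored numbers, against $O(n^4L)$ with $O(n^2)$ stored numbers in [7,10,18]. The comparison is with methods of relaxation type. Linear programming algorithms of other kinds, such as [8], have lower operation counts.

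Section 2 describes the rule and Section 3 proves the bounds. Section 4 deals with stopping criteria and the length of the numbers. Section 5 shows that combinations of all rows cannot be avoided as long as $\lambda\le2$. Some limitations are discussed in Section 6.

## 2. The relaxation method with surrogate constraints

We study the system

$$Ax\le b, \tag{2.1}$$

where the $m\times n$ matrix $A$ has no zero rows or columns. The rows are scaled to have Euclidean length between $\frac12$ and $1$. Put

$$r(x)=Ax-b,\qquad \theta(x)=\max_i r_i(x).$$

Let $P$ be the solution set. If $P\neq\emptyset$, let $d(x)$ be the distance from $x$ to $P$; then $\theta(x)\le d(x)$. The vector of $m$ ones is written $\mathbf 1$.

Suppose that $y\ge0$ and $y^Tr(x)>0$, and put $g=A^Ty$. If $g=0$, then $y^Tb<0$ and the system is infeasible. Otherwise a *relaxation step* with parameter $\lambda>0$ replaces $x$ by

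$$x'=x-\lambda\,\frac{y^Tr(x)}{\|g\|^2}\,g. \tag{2.2}$$

The original method takes a coordinate vector for $y$. The inequality behind the shrinking hyperspheres of [23] holds for every $y$.

**Lemma 2.1.** *For all $z\in P$,*

$$\|x'-z\|^2\le\|x-z\|^2-\lambda(2-\lambda)\,\frac{(y^Tr(x))^2}{\|g\|^2}.$$

**Proof.** Expand the left-hand side and use $g^T(x-z)=y^T(r(x)-r(z))\ge y^Tr(x)$. ∎

Surrogate steps were studied by Merzlyakov [21], Yang and Murty [24] and Kiwiel [19]. Camerini, Fratta and Maffioli [5] combined the current direction with the preceding one. We know of no polynomial bound for these rules.

Jeroslow [16] showed that $D^2/\epsilon^2$ ordinary projections reduce the violation to $\epsilon$ if there is a solution within distance $D$. The divide-and-conquer procedure of Chubanov [6] projects on derived inequalities in a fixed metric, but its bound is also a power of $D/\epsilon$; see [2].

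Our rule uses positive weights $s_1,\dots,s_m$ and the function

$$q(e)=\|\mathbf 1+e\|^2-m=2\,\mathbf 1^Te+\|e\|^2,\qquad e\in\mathbb R^m.$$

We may assume that the starting point $x^0$ is infeasible.

*Initialize:* Set $x=x^0$ and $s=\sigma$, where $\sigma_i=\max\{\theta(x^0),|r_i(x^0)|\}$. If $\sum_i r_i(x)/s_i>0$, apply (2.2) with $y_i=1/s_i$ and $\lambda=1$, or report infeasibility if $A^Ty=0$.

*Step 1:* Stop if $x$ is feasible. Otherwise choose $\eta>0$ such that $V=\operatorname{diag}(\eta/s_1,\dots,\eta/s_m)$ satisfies $\frac49\le\|Vr(x)\|\le\frac12$. Set $u=e=Vr(x)$. If $q(e)\le0$, go to Step 4.

*Step 2:* Set $y=V(\mathbf 1+u)$ and $g=A^Ty$. If $g=0$, stop and report infeasibility. Otherwise set

$$x:=x-\frac{q(u)}{\|g\|^2}\,g,\qquad e:=Vr(x).$$

*Step 3:* If $q(e)>0$, set

$$u:=\frac{q(e)\,u+q(u)\,e}{q(e)+q(u)}$$

and return to Step 2.

*Step 4:* Set $s:=s-\frac14\eta\,r(x)$ and return to Step 1.

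A pass from Step 1 to Step 4 is a *cycle*, and a move of $x$ is an *iteration*. An iteration takes one product with $A$, one with $A^T$, and $O(m+n)$ further operations. The remaining work is $O(m)$ per cycle. The matrix $V$ serves only to select the multipliers and the step length. Each move is along the Euclidean normal of the surrogate constraint.

Several known ideas enter the rule. Steps 2 and 3 adapt Craig's form [9] of the conjugate gradient method, and the formula for $u$ is a residual smoothing in the sense of [25]. The set $\{x:q(Vr(x))\le0\}$ is a quadric of the form used by Burrell and Todd [4]. Progress will be measured by a logarithmic potential, following Karmarkar [17]. What has to be shown is that the conjugate steps are relaxation steps for (2.1), and that the weights can be changed without ever resetting $x$.

## 3. Polynomial convergence

After initialization we have

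$$s>0,\qquad \sum_i r_i(x)/s_i\le0. \tag{3.1}$$

The next two lemmas show by induction that this holds at the beginning of every cycle.

**Lemma 3.1.** *Suppose that (3.1) holds at the beginning of a cycle, and let $e^0$ be the vector $e$ set in Step 1.*

(i) *Whenever Step 2 is entered, $y>0$ and $y^Tr(x)>0$. If $g\ne0$, the move is a step (2.2) with $0<\lambda<2$.*

(ii) *The cycle contains at most $n$ iterations.*

(iii) *If Step 4 is reached, then $\|e\|\le2\|e^0\|\le1$ and $\mathbf 1^Te\le-\frac12\|e\|^2$.*

**Proof.** Put $B(e,f)=(\mathbf 1+e)^T(\mathbf 1+f)-m$. This function is symmetric and affine in each argument. It satisfies $B(e,e)=q(e)$ and

$$\|e-f\|^2=q(e)+q(f)-2B(e,f). \tag{3.2}$$

Let $p^0,p^1,\dots$ be the successive values of $x$ in the cycle. Put $e^j=Vr(p^j)$ and $q_j=q(e^j)$, and let $u^j,g^j$ be the vectors used in Step 2 at $p^j$. For all $x,x'$,

$$B(u^j,Vr(x))-B(u^j,Vr(x'))=(g^j)^T(x-x'). \tag{3.3}$$

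If Step 2 is entered at $p^j$, then $q_0,\dots,q_j$ are positive. Write $\tau_i=(1/q_0+\dots+1/q_i)^{-1}$. We prove by induction on $j$ that

$$B(e^h,e^i)=0\quad(h<i\le j),\qquad u^i=\tau_i\sum_{h\le i}e^h/q_h\quad(i\le j). \tag{3.4}$$

This is clear for $j=0$. Assume it for $j$. Each $u^i$ is then a convex combination of $e^0,\dots,e^i$, so for $h,i\le j$

$$B(u^i,e^h)=\begin{cases}\tau_i&\text{if }h\le i,\\0&\text{if }h>i,\end{cases}\qquad\quad q(u^i)=\tau_i. \tag{3.5}$$

For $h<j$ the difference $p^h-p^{h+1}$ is a positive multiple of $g^h$. Applying (3.3) to these two points and using (3.5) gives

$$(g^j)^Tg^h=0\qquad(h<j). \tag{3.6}$$

If $g^j\ne0$, then (3.3), (3.5) and (3.6) give, for every $i\le j$,

$$B(u^i,e^{j+1})=B(u^i,e^j)-\tau_j\,\frac{(g^i)^Tg^j}{\|g^j\|^2}=0.$$

Taking $i=0,\dots,j$ in turn and inserting the formula for $u^i$, we find $B(e^i,e^{j+1})=0$ for all $i\le j$. This holds whatever the sign of $q_{j+1}$. If $q_{j+1}>0$, Step 3 produces $u^{j+1}=\tau_{j+1}(u^j/\tau_j+e^{j+1}/q_{j+1})$. The induction is complete.

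By (3.6), at most $n$ of the vectors $g^j$ are nonzero. This proves (ii).

By (3.1) we have $\mathbf 1^Te^0\le0$, and hence $q_0\le\|e^0\|^2$. From (3.2) and (3.5),

$$\|u^j-e^0\|^2=q_0-\tau_j<\|e^0\|^2.$$

Thus $\|u^j\|<2\|e^0\|\le1$, and $y=V(\mathbf 1+u^j)$ is positive. Moreover

$$y^Tr(p^j)=(\mathbf 1+u^j)^Te^j=B(u^j,e^j)-\mathbf 1^Tu^j=\tfrac12\left(\tau_j+\|u^j\|^2\right)>0.$$

The move is therefore (2.2) with $\lambda=2\tau_j/(\tau_j+\|u^j\|^2)$. Since $q(u^j)>0$, we have $u^j\neq0$, and (i) follows.

The last vector $e^j$ of the cycle has $q_j\le0$, which is the second assertion in (iii). The first is trivial if $j=0$. Otherwise $B(e^0,e^j)=0$, and (3.2) gives $\|e^j-e^0\|^2=q_j+q_0\le\|e^0\|^2$. ∎

Define the *potential* of a cycle, from the values in its Step 1, as

$$\Phi=216\sum_i\ln s_i+2\ln\eta.$$

The hypothesis of the next lemma is weaker than Lemma 3.1(iii). The margin will be used in Section 4.

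**Lemma 3.2.** *Suppose that Step 4 is reached with $s>0$, $\|e\|\le1$ and $\mathbf 1^Te\le-\frac13\|e\|^2$. Then (3.1) holds after Step 4. If another cycle follows, its potential is larger by at least $1$.*

**Proof.** The new weights are $s_i'=s_i(1-e_i/4)>0$, and

$$\frac{\eta\,r_i(x)}{s_i'}=\frac{e_i}{1-e_i/4}=e_i+\frac{e_i^2}{4-e_i}\le e_i+\frac{e_i^2}{3}. \tag{3.7}$$

Summation over $i$ gives (3.1).

Since $\ln(1-t)\ge-t-\frac23t^2$ for $|t|\le\frac14$,

$$\sum_i\ln(s_i'/s_i)\ge-\tfrac14\mathbf 1^Te-\tfrac1{24}\|e\|^2\ge\tfrac1{24}\|e\|^2.$$

If another cycle follows, then $x$ is infeasible and $e\ne0$. By the first equality in (3.7), the vector with components $\eta r_i(x)/s_i'$ has length at most $\frac43\|e\|$. The next choice $\eta'$ in Step 1 therefore satisfies $\eta'/\eta\ge1/(3\|e\|)$. With $t=9\|e\|^2$, the potential increases by at least $t-\ln t\ge1$. ∎

The weights record the residuals of an average of past iterates. Their growth forces this average towards $P$, and Lemma 2.1 forces the iterates to follow it.

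**Theorem 3.3.** *Let (2.1) be a feasible system with real data. Let $H$ be such that $d(x)\le H\theta(x)$ for every infeasible $x$ in the convex hull of $x^0$ and the iterates. Then the point $x^k$ at the end of cycle $k$, if the method has not found a solution earlier, satisfies*

$$d(x^k)\le25\,kH^2\exp\left(-\frac{k}{220m}\right)d(x^0).$$

**Proof.** Write $d_0=d(x^0)$ and note that $H\ge1$. Apply Lemma 2.1 to the solution nearest to $x^0$. It shows that all iterates lie within $2d_0$ of $x^0$. We use only the weaker bound $3d_0$. Since $d_0\le H\theta(x^0)\le H\sigma_i$, every $x$ in the convex hull of the iterates satisfies

$$|r_i(x)-r_i(x^0)|\le3d_0,\qquad |r_i(x)|\le4H\sigma_i. \tag{3.8}$$

Let $\eta_l$ be the value of $\eta$ in cycle $l$, and put

$$T_k=\frac14\sum_{l=1}^k\eta_l,\qquad \bar x^k=\frac1{4T_k}\sum_{l=1}^k\eta_lx^l.$$

The weights after cycle $k$ are

$$s^k=\sigma-T_k\,r(\bar x^k)>0. \tag{3.9}$$

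If row $i$ is violated at $\bar x^k$, then $-3d_0<r_i(x^0)\le\theta(x^0)\le d_0$ by (3.8), so $\sigma_i\le3d_0$. Now (3.9) gives $\theta(\bar x^k)\le3d_0/T_k$, and hence

$$T_k\,d(\bar x^k)\le3Hd_0. \tag{3.10}$$

Next consider $D_k=T_k\|x^k-\bar x^k\|$. We have $D_1=0$, and $D_k=T_{k-1}\|x^k-\bar x^{k-1}\|$ for $k\ge2$. Let $z$ be the solution nearest to $\bar x^{k-1}$. As $\|x^k-z\|\le\|x^{k-1}-z\|$, the triangle inequality and (3.10) give

$$D_k\le T_{k-1}\left(\|x^{k-1}-\bar x^{k-1}\|+2d(\bar x^{k-1})\right)\le D_{k-1}+6Hd_0. \tag{3.11}$$

It follows that $T_k\,d(x^k)\le3(2k-1)Hd_0$. Also $d(x^k)\le d_0$. With $W=1+4HT_k$ we obtain

$$W\,d(x^k)\le24\,kH^2d_0. \tag{3.12}$$

It remains to bound $W$ from below. By (3.8) and (3.9), the weights used in cycle $k$ satisfy $s_i\le W\sigma_i$. By (3.8) and Step 1, $\eta_1\ge1/(9H\sqrt m)$. Since $\eta_k\le4T_k$, we get $\eta_k/\eta_1\le9\sqrt m\,W$. Comparing the potentials of cycles $k$ and $1$ by Lemma 3.2,

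$$k-1\le216\,m\ln W+2\ln(9\sqrt m\,W)\le220\,m\ln W+\ln(81m).$$

Finally $(1+\ln(81m))/(220m)<0.025$, so $1/W\le1.03\exp(-k/(220m))$. Substitution in (3.12) proves the theorem. ∎

A suitable $H$ always exists by Hoffman's theorem [15], and the method does not need to know it. In Agmon's estimate, of the order of $H^2$ iterations are needed to halve the distance. Here $H$ enters the iteration count only through its logarithm.

Now suppose that (2.1) comes from an integer system $\tilde Ax\le\tilde b$. Row $i$ has been divided by a number $\nu_i$ with $\|\tilde A_i\|\le\nu_i\le2\|\tilde A_i\|$. As in [23], let

$$L=\sum_{i,j}\log_2(|\tilde a_{ij}|+1)+\sum_i\log_2(|\tilde b_i|+1)+\log_2(mn)+2.$$

With $\Delta=\prod_i\|\tilde A_i\|$ and $\beta=\prod_i(|\tilde b_i|+1)$ we have

$$4mn\Delta\beta\le2^L. \tag{3.13}$$

The following estimates are standard. We prove them because the scaling of the rows affects the constants.

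**Lemma 3.4.** (i) *If the system is feasible, then $d(x)\le4\sqrt n\,\Delta\,\theta(x)$ for every infeasible $x$.*

(ii) *If it is infeasible, then $\theta(x)\ge2^{1-L}$ for every $x$.*

**Proof.** (i) First let the rows have length $1$, and let $z$ be the solution nearest to $x$. Then $x-z=A_I^T\mu$, where $\mu\ge0$ and the rows in $I$ are linearly independent and tight at $z$. Their Gram matrix has trace $|I|$ and, by integrality, determinant at least $\Delta^{-2}$. By the inequality of the arithmetic and geometric means, the product of all its eigenvalues but the smallest is less than $3$. Thus the smallest is at least $1/(3\Delta^2)$, and $\|\mu\|\le\sqrt3\,\Delta\,d(x)$. Therefore

$$d(x)^2=\mu^Tr_I(x)\le\sqrt n\,\|\mu\|\,\theta(x)\le\sqrt{3n}\,\Delta\,d(x)\,\theta(x).$$

Any other admissible scaling lowers $\theta(x)$ by a factor of at most $2$.

(ii) By Farkas' lemma, some extreme ray of $\{\mu\ge0:\tilde A^T\mu=0\}$ has $\tilde b^T\mu<0$. By Cramer's rule we can scale $\mu$ so that each nonzero $\mu_i$ is the absolute value of a minor of $\tilde A$ that does not involve row $i$. Then $\mu$ is integral, and Hadamard's inequality gives $\mu_i\nu_i\le2\Delta$. Hence

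$$1\le-\tilde b^T\mu=\sum_i\mu_i\nu_i\,r_i(x)\le2m\Delta\,\theta(x),$$

and (3.13) completes the proof. ∎

We can now state the main result.

**Theorem 3.5.** *Apply the method of Section 2, from $x^0=0$ and in exact arithmetic, to an integer system of encoding length $L$. The system is feasible if and only if a point with $\theta(x)<2^{1-L}$ is reached within $K=\lceil1320\,mL\rceil$ cycles. These cycles and the initialization contain at most $1400\,mnL$ iterations, each of them a step (2.2) with $0<\lambda<2$.*

**Proof.** By Lemmas 3.1 and 3.2 there are at most $nK+1\le1400\,mnL$ iterations, all of the stated form. If the system is infeasible, no such point exists, by Lemma 3.4(ii).

Let the system be feasible, and assume that no solution is found before the end of cycle $K$. Then $\tilde b\ne0$, so $L\ge4$. With $H=4\sqrt n\,\Delta$, Lemma 3.4(i) and (3.13) give

$$d(0)\le H\beta\le2^L,\qquad H^2d(0)\le H^3\beta\le8^L/m^3. \tag{3.14}$$

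Since $K\le1321\,mL$ and $16\exp(-6)<0.04$, Theorem 3.3 yields

$$\theta(x^K)\le d(x^K)\le33025\,L\,(0.04)^L\,2^{-L}<2^{-L}.$$

This proves the theorem. ∎

## 4. Stopping criteria and precision

For integer data and $x^0=0$ we have three criteria, parallel to those of [23]:

(a) if $\theta(x)<2^{1-L}$, the system is feasible (Lemma 3.4);

(b) if $g=0$ or $\|x\|>3\cdot2^L$, the system is infeasible (Lemmas 2.1 and 3.1, and (3.14));

(c) if Step 4 is reached for the $K$th time and (a) fails, the system is infeasible (proof of Theorem 3.5).

The tests on $x$ are made at $x^0$, after initialization, and on each arrival at Step 4.

In exact rational arithmetic the numbers might grow too quickly from cycle to cycle. One rounding per cycle prevents this. Define the *rational version* as follows:

- Each $\nu_i$ is a power of two.
- In Step 1, $\eta=j2^t$ with integers $t$ and $16\le j\le32$, chosen so that $\frac49\le\|Vr(x)\|\le0.49$. This is possible because consecutive numbers of that form have ratio at most $17/16$.
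- On arrival at Step 4, if no criterion applies, the coordinates of $x$ are rounded to multiples of $2^{-M}$ and $e$ is recomputed. Here $M=CK$, with a sufficiently large absolute integer constant $C$.

**Theorem 4.1.** *The rational version decides the feasibility of an integer system within $1400\,mnL$ iterations and $K$ roundings. It runs in polynomial time in the bit model.*

**Proof.** A rounding moves $x$ by at most $\delta=\sqrt n\,2^{-M}$, and we may assume $K\delta\le2^{-L}$. We first check by induction that Lemma 3.2 applies in every cycle. The constants implied in this check do not depend on $C$.

Since (a) and (b) have failed and $m,n\le2^L$, we have $2^{-L}\le\|r(x)\|\le2^{O(L)}$ both in Step 1 and just before rounding. The $\sigma_i$ lie between $2^{-L}$ and $2^L$, and each earlier cycle has multiplied $s_i$ by a factor in $[\frac34,\frac54]$. Consequently $\eta$, the $s_i$ and the diagonal entries of $V$ lie between $2^{-O(K)}$ and $2^{O(K)}$. Before rounding, these bounds and Lemma 3.1 give

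$$2^{-O(K)}\le\|e\|\le0.98,\qquad \mathbf 1^Te\le-\tfrac12\|e\|^2.$$

Rounding changes $e$ and $\mathbf 1^Te$ by at most $2^{O(K)}\delta$. For $C$ large enough, the hypothesis of Lemma 3.2 therefore holds afterwards.

Now let the system be feasible. A rounding increases the distance to each solution by at most $\delta$. As $K\delta\le d(0)$, all points remain within $3d(0)$ of the origin. Thus (b) and (3.8)–(3.10) remain valid, with $x^l$ denoting the rounded points. The right-hand side of (3.11) acquires a term $T_{k-1}\delta$, and $d(x^k)\le d(0)+k\delta$. So (3.12), and with it Theorem 3.3, holds with $d(x^k)-k\delta$ in place of $d(x^k)$. This is true whether or not the last point is rounded. Hence $\theta(x^K)<2^{-L}+K\delta\le2^{1-L}$, and (c) remains valid.

It remains to bound the lengths of the numbers. The rounded points, the $\eta_l$ and, by (3.9), the weights are dyadic rationals with $O(K)$ bits. The point obtained in the initialization also has polynomial length.

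Within a cycle, use the notation of Lemma 3.1 and put

$$G=A^TV^2A,\qquad \mathcal K_j=\operatorname{span}\{g^0,Gg^0,\dots,G^{j-1}g^0\}.$$

By (3.4), $u^j=Vr(\hat p^j)$ for a convex combination $\hat p^j$ of $p^0,\dots,p^j$. Thus $g^j=g^0+G(\hat p^j-p^0)$. By induction and (3.6), the vectors $g^0,\dots,g^{j-1}$ form a basis of $\mathcal K_j$, and the affine hull of $p^0,\dots,p^j$ is $p^0+\mathcal K_j$. The point $p=p^{j+1}$ therefore satisfies

$$p\in p^0+\mathcal K_{j+1},\qquad B(Vr(z),Vr(p))=0\quad\text{for all }z\in p^0+\mathcal K_j.$$

It is the only such point, because the conditions for $z=\hat p^i$ determine $(g^i)^Tp$ for every $i\le j$. It suffices to impose the conditions for $z=p^0$ and $z=p^0+G^ig^0$ with $i<j$. So $p^{j+1}$ is the unique solution of a linear system of polynomial length, and has polynomial length itself. By (3.4), the same holds for the other numbers in the cycle. ∎

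For real data, a small shift of the right-hand side removes Hoffman's constant altogether. This gives a logarithmic counterpart of Jeroslow's bound $D^2/\epsilon^2$.

**Corollary 4.2.** *Suppose that (2.1) has a solution within distance $D$ of $x^0$, and let $0<\epsilon<D$. Applied in exact arithmetic to $Ax\le b+\epsilon\mathbf 1$, the method reaches a point with $Ax\le b+2\epsilon\mathbf 1$ in $O(mn\log(2mD/\epsilon))$ iterations.*

**Proof.** Let $z$ be that solution, and let $\theta$ still refer to (2.1). By Lemma 2.1, the convex hull of the iterates lies within distance $D$ of $z$. If $x$ is in this hull and $\theta(x)>\epsilon$, then the point

$$x+(1-\epsilon/\theta(x))(z-x)$$

solves the shifted system. Its distance from $x$ is at most $(D/\epsilon)(\theta(x)-\epsilon)$. Hence Theorem 3.3 applies to the shifted system with $H=D/\epsilon$. Its bound is at most $\epsilon$ after $O(m\log(2mD/\epsilon))$ cycles. ∎

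## 5. Worst-case behaviour of restricted rules

Our rule gives a positive multiplier to every row. Any polynomial rule with $\lambda\le2$ must sometimes do so. For integers $n\ge2$ and $\alpha\ge1$, consider the following extension of the planar examples in [13,23]:

$$-x_1\le-1,\qquad x_{i-1}-x_i\le0\quad(1<i<n),\qquad 2^\alpha x_{n-1}-x_n\le0. \tag{5.1}$$

Here $m=n$ and $L=\alpha+O(n)$, and $z=(1,\dots,1,2^\alpha)^T$ is a solution.

**Theorem 5.1.** *Consider any sequence of steps (2.2) for (5.1) that starts at $0$, has $0<\lambda\le2$, and uses only vectors $y$ with at least one zero component. It needs at least $2^\alpha/(4n)$ steps to meet criterion (a).*

**Proof.** We have $\nu_i\le3$ for $i<n$, $\nu_n\le3\cdot2^\alpha$, and $2^L\ge16n^2$. Chaining the inequalities shows that a point meeting (a) satisfies

$$x_n\ge2^\alpha\left(1-3n\,2^{1-L}\right)\ge2^{\alpha-1}.$$

Express the multipliers in terms of the unscaled rows of (5.1), so that $g_n=-y_n$. If $y_n=0$, the step leaves $x_n$ unchanged. If $y_h=0$ for some $h<n$, then $g_h+\dots+g_{n-1}=2^\alpha y_n$, whence $|g_n|\le\sqrt n\,2^{-\alpha}\|g\|$. By Lemma 2.1, each step has length at most $2\|z\|\le2\sqrt n\,2^\alpha$. It thus changes $x_n$ by at most $2n$. ∎

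The restriction $\lambda\le2$ is essential here. Without it, a run of our method can be converted into steps on single violated rows.

**Proposition 5.2.** *For a feasible integer system, criterion (a) can be met from $x^0=0$ by $O(mL)$ steps (2.2), each on a single violated row, with unrestricted parameters $\lambda>0$. The steps can be read off from $O(L)$ auxiliary runs of the method of Section 2, of $O(mL)$ cycles each.*

**Proof.** Let $x$ be the current point. By Theorem 3.3 and Lemma 3.4, an auxiliary run of $O(mL)$ cycles from $x$ at least halves the distance to $P$. It ends at $x-A^TY$, where $Y\ge0$ and $\|A^TY\|\ge d(x)/2$.

The concave function $F(w)=w^Tr(x)-\frac12\|A^Tw\|^2$ has gradient $r(x-A^Tw)$. A step with $0<\lambda\le2$ does not decrease its value at the accumulated multipliers. Hence $F(Y)\ge0$, and

$$F(Y/2)=\tfrac12F(Y)+\tfrac18\|A^TY\|^2\ge d(x)^2/32.$$

Start with $w=0$. As long as some row $i$ with $w_i<Y_i/2$ is violated at $x-A^Tw$, raise $w_i$ to $Y_i/2$. This makes at most $m$ steps of the required kind. At the end $\nabla F(w)^T(Y/2-w)\le0$, so $F(w)\ge F(Y/2)$ by concavity. For every $z\in P$,

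$$\|x-A^Tw-z\|^2\le\|x-z\|^2-2F(w).$$

The squared distance to $P$ has therefore been multiplied by at most $15/16$. By (3.14), $O(L)$ repetitions suffice. ∎

This conversion saves no work, since the auxiliary runs already solve the problem. It shows that the exponential lower bound needs both the restriction on $y$ and the restriction on $\lambda$.

## 6. Conclusion

With surrogate constraints and a variable parameter in $(0,2)$, the exponential bound of [23] becomes $O(mnL)$. The features that make relaxation attractive are retained. The matrix is never transformed, its sparsity is fully used, any starting point is admissible, and no iteration increases the distance to any solution. An iteration costs about as much as two searches for the most violated constraint.

Insensitivity to rounding is not retained. Lemma 3.1 rests on exact conjugacy. Theorem 4.1 permits rounding between cycles, but it uses exact numbers of polynomial length within them. We have proved nothing about floating-point implementations, have made no experiments, and have not tried to optimize the constants.

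Path-following methods need only $O(\sqrt m\,L)$ changes of weights, whereas our analysis allows $O(mL)$ cycles. We leave open whether a rule consisting entirely of relaxation steps of the present cost can attain $O(\sqrt m\,nL)$ iterations in a comparably simple way.

## References

[1] S. Agmon, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 382–392.

[2] A. Basu, J.A. De Loera and M. Junod, On Chubanov's method for linear programming, INFORMS J. Comput. 26 (2014) 336–350.

[3] U. Betke, Relaxation, new combinatorial and polynomial algorithms for the linear feasibility problem, Discrete Comput. Geom. 32 (2004) 317–338.

[4] B.P. Burrell and M.J. Todd, The ellipsoid method generates dual variables, Math. Oper. Res. 10 (1985) 688–700.

[5] P.M. Camerini, L. Fratta and F. Maffioli, On improving relaxation methods by modified gradient techniques, Math. Programming Stud. 3 (1975) 26–34.

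[6] S. Chubanov, A strongly polynomial algorithm for linear systems having a binary solution, Math. Programming 134 (2012) 533–570.

[7] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, Math. Programming 153 (2015) 687–713.

[8] M.B. Cohen, Y.T. Lee and Z. Song, Solving linear programs in the current matrix multiplication time, J. ACM 68 (2021), Article 3.

[9] E.J. Craig, The N-step iteration procedures, J. Math. and Phys. 34 (1955) 64–73.

[10] D. Dadush, L.A. Végh and G. Zambelli, Rescaling algorithms for conic feasibility, Math. Oper. Res. 45 (2020) 732–754.

[11] J.A. De Loera, J. Haddock and D. Needell, A sampling Kaczmarz–Motzkin algorithm for linear feasibility, SIAM J. Sci. Comput. 39 (2017) S66–S87.

[12] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, Math. Programming 114 (2008) 101–114.

[13] J.L. Goffin, On the non-polynomiality of the relaxation method for systems of linear inequalities, Math. Programming 22 (1982) 93–103.

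[14] R. Hoberg and T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, in: Proc. IPCO 2017, 267–278.

[15] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[16] R.G. Jeroslow, Some relaxation methods for linear inequalities, Report 366R, G.S.I.A., Carnegie-Mellon University (1975).

[17] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[18] L.G. Khachiyan, A polynomial algorithm in linear programming, Soviet Math. Dokl. 20 (1979) 191–194.

[19] K.C. Kiwiel, Block-iterative surrogate projection methods for convex feasibility problems, Linear Algebra Appl. 215 (1995) 225–259.

[20] J.F. Maurras, K. Truemper and M. Akgül, Polynomial algorithms for a class of linear programs, Math. Programming 21 (1981) 121–136.

[21] Yu.I. Merzlyakov, On a relaxation method of solving systems of linear inequalities, U.S.S.R. Comput. Math. Math. Phys. 2 (1963) 504–510.

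[22] T.S. Motzkin and I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393–404.

[23] J. Telgen, On relaxation methods for systems of linear inequalities, European J. Oper. Res. 9 (1982) 184–189.

[24] K. Yang and K.G. Murty, New iterative methods for linear inequalities, J. Optim. Theory Appl. 72 (1992) 163–185.

[25] L. Zhou and H.F. Walker, Residual smoothing techniques for iterative methods, SIAM J. Sci. Comput. 15 (1994) 297–312.
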